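# A minimum-cut representation of recourse for the probabilistic TSP with exact separation at fractional points

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic traveling salesman problem (PTSP), a tour through $n$ customers is fixed in advance, and its cost is the expected length after absent customers are skipped. Wang, Chen and Ljubić recently represented this cost, for an arbitrary distribution, as a convex piecewise-affine function of the tour variables. Given an oracle for certain joint probabilities, they separate the resulting inequalities exactly at tours and heuristically at fractional points.

We give a stronger representation based on expected minimum cuts. On the subtour polytope it dominates both their representation and their enhanced inequalities. For each edge, it equals the bound from a formulation with a separate subtour polytope and multicommodity flow for every realization. Nevertheless, its value and a subgradient can be computed exactly at every point of the subtour polytope, using $O(n^3)$ maximum flows and $O(n^3)$ calls to the same oracle per edge.

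If the oracle returns rational values in polynomial time, the resulting linear programming relaxation is solvable in polynomial time. Its bound can exceed the earlier one by a factor of $(n-2)/3$. We extend the construction to groups of customers of bounded size and to asymmetric costs. We also show that approximating the convex envelope of an edge's expected traversal count within any factor is NP-hard.

**Keywords:** Probabilistic traveling salesman problem; convex recourse representation; minimum cuts; exact separation; splitting off

## 1 Introduction

The traveling salesman problem (TSP) asks for a cheapest tour through a set of customers. Exact algorithms for it rest on the subtour relaxation, a linear program (LP) whose exponentially many constraints can be separated at any fractional point by a minimum cut computation.

When the set of customers changes from day to day, an operator may prefer one fixed visiting order to daily reoptimization. This leads to the probabilistic TSP (PTSP) of Jaillet (1988). One chooses an *a priori* tour through all potential customers and obtains the *a posteriori* tour by skipping those who are absent. The objective, called the expected recourse function, is the expected cost of the a posteriori tour.

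This objective is nonlinear in the edge variables. An LP-based algorithm therefore needs a convex function that agrees with it on tours. At fractional points, the function should be as large as possible and remain computable. This paper improves the known representation in both respects.

### 1.1 Review of existing representations and algorithms

Laporte et al. (1994) solved the PTSP with independent customers by the integer L-shaped method, and Wissink (2023) extended their approach to correlated customers. Each optimality cut of this method is informative at essentially one tour. Disaggregated versions have been developed for vehicle routing with stochastic demands (Parada et al. 2022, Ota and Fukasawa 2025).

The closest work, and to our knowledge the strongest previous representation, is that of Wang, Chen and Ljubić, cited below as Wang et al. They write the objective as a cost-weighted sum of expected traversal counts (ETCs), one per edge. Their Theorem 8 expresses each ETC on tours as a maximum of affine functions, for any distribution. They then strengthen these functions and give an exact separation procedure at tours. At fractional points they use a heuristic. We keep their decomposition and their probability oracle.

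For metric costs, approximation algorithms are known with constant ratio under independence (Shmoys and Talwar 2008, Blauth et al. 2025) and with ratio $O(\log n)$ in general (Schalekamp and Shmoys 2008).

Our tools come from graph connectivity. Beideman et al. (2023) show that near-minimum cuts are determined by few vertices, building on Goemans and Ramakrishnan (1995) and Kamidoi et al. (2007). Lemma 7 is a variant of their uncrossing argument. Our closed sets correspond to the important separators of Marx (2006). We compute their probabilities by Möbius inversion, in the spirit of the recursion over cuts that Provan and Ball (1984) use for network reliability. Proposition 5 uses splitting off under a partition constraint, due to Bang-Jensen et al. (1999), and we prove the case that we need.

### 1.2 Contributions and outline

Our starting point is to interchange the maximum and the expectation in the formula of Wang et al., so that every realization selects its own cut. This produces a sum of exponentially many minimum cut values. The main finding is that this sum can be computed exactly and efficiently on the subtour polytope.

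- **A stronger representation (Theorem 9).** For every distribution, the new representation is exact on tours and dominates the enhanced inequalities of Wang et al. on the subtour polytope. Edge by edge, it matches a flow formulation that lists all realizations. It can be evaluated with $O(n^3)$ maximum flows and oracle calls per edge, without sampling.
- **A polynomial-time relaxation (Theorems 10 and 11).** With a polynomial-time rational oracle, we obtain an exact mixed integer linear programming (MILP) formulation whose LP relaxation is solvable in polynomial time. Its bound can be larger than the earlier one by a factor $\Omega(n)$, and by a factor $\Omega(\log n)$ for independent customers. Analogous inequalities for groups of $k$ customers remain tractable for fixed $k$.
- **Limits (Theorems 14 and 15).** Exact deterministic evaluation for groups of fixed size $k$ needs $\Omega(n^{k-1})$ oracle calls. For correlated customers, it is NP-hard to decide whether the convex envelope of one ETC vanishes at a given point.
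- **Asymmetric costs (Theorem 16).** Exactness on tours and efficient evaluation carry over to directed tours.

Section 2 fixes the notation, and Section 3 develops the representation. Section 4 studies the resulting formulations. Sections 5 and 6 treat the limits and the asymmetric case, and Section 7 concludes. The results are theoretical, and we report no computational experiments.

## 2 Problem formulation

### 2.1 Problem definition

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, where $n\ge3$, with rational costs $c\ge0$. For $U\subseteq V$, let $E(U)$ and $\delta(U)$ be the sets of edges with two ends and with exactly one end in $U$. We write $x(E')=\sum_{e\in E'}x_e$ and $d_x(U)=x(\delta(U))$.

The set $A\subseteq V$ of present customers is random, with an arbitrary distribution. Let $\mathcal T$ be the set of incidence vectors of tours. For $x\in\mathcal T$, let $\Psi^A_e(x)$ be the number of times the a posteriori tour traverses $e$. All counts are zero if $|A|\le1$, and the edge $\{i,j\}$ is traversed twice if $A=\{i,j\}$. The ETC of $e$ is $\mathbb E[\Psi^A_e(x)]$, and the PTSP is

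$$z^*=\min_{x\in\mathcal T}\phi(x),\qquad \phi(x)=\sum_{e\in E}c_e\,\mathbb E[\Psi^A_e(x)].$$

As in Wang et al., the distribution is accessed through an oracle for

$$q_{ij}(I)=\mathbb P(i,j\in A,\ A\cap I=\varnothing),\qquad I\subseteq V\setminus\{i,j\}.$$

Only the statements about polynomial running time need the following assumption. It holds, for example, for independent customers and for explicit lists of scenarios, with rational probabilities.

**Assumption 1.** *The values $q_{ij}(I)$ are rational and can be computed in time polynomial in the input size.*

### 2.2 Mathematical formulation

For a set $A$ with $|A|\ge2$, the subtour polytope on $A$ is

$$\mathcal Q(A)=\{y\in\mathbb R_+^{E(A)}:\ d_y(\{v\})=2\ \ \forall v\in A,\quad d_y(U)\ge2\ \ \forall\,\varnothing\ne U\subsetneq A\}.$$

We extend its points by zeros to $\mathbb R^E$ and put $\mathcal Q=\mathcal Q(V)$. The degree equations give

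$$y(E(R))=|R|-\tfrac12d_y(R)\qquad\text{for }y\in\mathcal Q(A),\ R\subseteq A.\tag{1}$$

We now recall the earlier representation. Fix $\{i,j\}\in E$, and write $W=V\setminus\{i,j\}$, $q=q_{ij}$ and $a(S)=x(E(S\cup\{i,j\}))-|S|$. Let $h_{ij}(x)$ be the maximum of

$$q(W)+q(\varnothing)x_{ij}\tag{2}$$

and, over all partitions of $W$ into nonempty sets $S$ and $T$, of

$$q(S)a(S)+q(T)a(T)+\big[q(W)+q(\varnothing)-q(S)-q(T)\big]x_{ij}.\tag{3}$$

These are the right-hand sides of inequalities (23) and (24) of Wang et al. Their Theorem 8 uses (3) without its last term, which is nonnegative. The LP bound of their enhanced formulation is

$$z_{\rm ETC}=\min_{x\in\mathcal Q}\sum_{e\in E}c_eh_e(x).$$

As a benchmark, we introduce a deterministic equivalent that lists all realizations. For $x\in\mathcal Q$ and $|A|\ge2$, let $Y^A(x)$ be the set of $y\in\mathcal Q(A)$ that can be *routed in $x$*. This means that one can send $y_{uv}$ units of flow between $u$ and $v$, for all pairs simultaneously, with total load at most $x_e$ on each edge $e$. If $x$ is a tour, then $\Psi^A(x)\in Y^A(x)$. The benchmark is

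$$\mathcal D=\Big\{(x,\theta):\ x\in\mathcal Q,\ \ \theta=\sum_{|A|\ge2}\mathbb P(A)\,y^A\ \text{ for some }y^A\in Y^A(x)\Big\}.$$

## 3 A minimum-cut representation of the expected recourse function

We first express traversal counts by minimum cuts. We then compare the resulting functions with $\mathcal D$ and show how to evaluate them. The arguments apply to the total traversal count inside any set $K$ of at least two customers. The representation of $\phi$ uses the case $K=\{i,j\}$.

### 3.1 Traversal counts as minimum cuts

For disjoint sets $R,B\subseteq V$ and $x\in\mathbb R^E$, let

$$\mu_x(R,B)=\min\{d_x(F):\ B\subseteq F\subseteq V\setminus R\}.$$

Define

$$\psi^A_K(x)=\begin{cases}|A\cap K|-\frac12\mu_x(A\cap K,\,A\setminus K),&\text{if }|A\cap K|\ge2,\\[2pt]0,&\text{otherwise,}\end{cases}\qquad g_K(x)=\mathbb E[\psi^A_K(x)].\tag{4}$$

We write $\psi^A_{ij}$ and $g_{ij}$ when $K=\{i,j\}$. Each $\psi_K^A$ is a maximum of finitely many affine functions, so $g_K$ is convex and piecewise affine. Taking $F=V\setminus(A\cap K)$ and using (1) shows that $\psi^A_K\ge0$ on $\mathcal Q$.

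**Lemma 2.** *If $x\in\mathcal T$, then $\psi^A_K(x)=\sum_{e\in E(K)}\Psi^A_e(x)$.*

*Proof.* Put $R=A\cap K$ and $B=A\setminus K$. Both sides vanish if $|R|\le1$, so let $|R|\ge2$. The present customers divide the tour into $|A|$ edge-disjoint segments, one for each traversal of the a posteriori tour. Suppose that $m$ segments join $R$ to $B$.

If $B\subseteq F\subseteq V\setminus R$, then $\delta(F)$ contains an edge of each of these $m$ segments. It has exactly $m$ tour edges when $F$ consists of $B$ and the interiors of the segments with both ends in $B$. Hence $\mu_x(R,B)=m$. Counting segment ends in $R$ gives $2|R|=2\sum_{e\in E(K)}\Psi^A_e(x)+m$. □

**Proposition 3.** *For every $x\in\mathcal Q$ and $\{i,j\}\in E$, we have $g_{ij}(x)\ge h_{ij}(x)$.*

*Proof.* By (1),

$$a(S)=2-\tfrac12d_x(T),\qquad a(T)=2-\tfrac12d_x(S),\qquad x_{ij}=2-\tfrac12d_x(W).$$

Each of these is at most 1. Put $B=A\cap W$, and write each probability in (3) as the expectation of an indicator. Then (3) equals $\mathbb E[\mathbf 1_{\{i,j\in A\}}\,r(B)]$, where

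$$r(B)=\begin{cases}a(S)+a(T),&B=\varnothing,\\ 2-\frac12d_x(S),&\varnothing\ne B\subseteq S,\\ 2-\frac12d_x(T),&\varnothing\ne B\subseteq T,\\ 2-\frac12d_x(W),&\text{otherwise.}\end{cases}\tag{5}$$

Let $i,j\in A$. In the first case $r(B)\le2=\psi^A_{ij}(x)$. In the other cases $r(B)=2-\frac12d_x(F)$ for some $F$ with $B\subseteq F\subseteq W$, so again $r(B)\le\psi^A_{ij}(x)$.

The same argument applies to (2), with $r(\varnothing)=1+x_{ij}$ and with $r(B)=2-\frac12d_x(W)$ for $B\ne\varnothing$. □

**Example 4.** Let $n=5$. Customers 1 and 2 are always present, and the others are present independently with probability $1/2$. Let $x$ be the average of the six tours that avoid the edge $\{1,2\}$. Each of these tours gives that edge the ETC $3/4$. Subsets of $W=\{3,4,5\}$ of sizes $0,1,2,3$ have cut values $0,2,10/3,4$. Therefore

$$g_{12}(x)=\tfrac18\cdot2+\tfrac38\cdot1+\tfrac38\cdot\tfrac13=\tfrac34,\qquad h_{12}(x)=\tfrac12\cdot\tfrac13+\tfrac14\cdot1=\tfrac5{12}.$$

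### 3.2 Tightness with respect to the deterministic equivalent

The definition of $\psi^A_K$ uses only one cut condition. The next result shows that the other routing conditions and the subtour constraints on $A$ add nothing to this bound.

**Proposition 5.** *For $x\in\mathcal Q$ and $|A|\ge2$, the set $Y^A(x)$ is nonempty and*

$$\psi^A_K(x)=\min\{y(E(K)):y\in Y^A(x)\}.$$

*Consequently, $g_K(x)=\min\{\theta(E(K)):(x,\theta)\in\mathcal D\}$.*

*Proof.* Put $R=A\cap K$ and $B=A\setminus K$. It suffices to treat $|R|\ge2$. Indeed, the choice $K=A$ then gives nonemptiness, and both sides vanish when $|R|\le1$. Put $\mu=\mu_x(R,B)$.

If $y$ can be routed in $x$, then $d_y(R)\le\mu$. By (1), $y(E(K))\ge\psi^A_K(x)$. It remains to find $y\in Y^A(x)$ with $d_y(R)\ge\mu$. We may assume that $x$ is rational, because rational points are dense in $\mathcal Q$, the feasible pairs $(x,y)$ form a compact set, and $\mu_x$ is continuous in $x$.

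Take a rational maximum flow $f$ from $R$ to $B$ that uses each edge in one direction, with $f=0$ if $B=\varnothing$. Choose a positive integer $N$ such that all $Nx_e$ and $Nf_e$ are even integers. Form a multigraph $H$ with $Nx_e$ copies of each edge $e$. Orient $N(x_e+f_e)/2$ copies along the flow and the rest against it.

Let $d_H$ count cut edges regardless of orientation. Every vertex has degree $2N$, and every cut has at least $2N$ edges. Vertices outside $A$ have equal in-degree and out-degree, and the net out-degree of $R$ is $N\mu$. We remove the vertices outside $A$ one at a time, preserving these properties.

Let $v\notin A$, and let $V'$ be the set of the other remaining vertices. *Splitting off* a pair of arcs $(u,v),(v,w)$ with $u\ne w$ replaces it by the arc $(u,w)$. This preserves all in-degrees and out-degrees in $V'$ and keeps $v$ balanced. We claim that, while $v$ has an arc, some pair can be split off so that

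$$d_H(X)\ge2N\qquad\text{for all }\varnothing\ne X\subsetneq V'\tag{6}$$

continues to hold.

Call $X$ *tight* if equality holds in (6). A split lowers $d_H(X)$ by 2 if $u,w\in X$ and leaves it unchanged otherwise. All cut sizes are even, since all degrees are even. So it suffices to find a pair such that no tight set contains both $u$ and $w$.

Fix an arc $(u,v)$. The tight sets containing $u$ form a chain. Indeed, if two of them, $X$ and $X'$, were incomparable, then

$$4N=d_H(X)+d_H(X')=d_H(X\setminus X')+d_H(X'\setminus X)+2t\ge4N+2.$$

Here $t$ counts the edges between $X\cap X'$ and the complement of $X\cup X'$, and $t\ge1$ because of $(u,v)$.

Since $\{u\}$ is tight, the chain has a largest member $X$. By (6),

$$d_H(X\cup\{v\})=d_H(V'\setminus X)\ge d_H(X),$$

so at most half of the edges at $v$ have their other end in $X$. One of these is the entering arc $(u,v)$. Exactly half of the edges at $v$ are leaving arcs, so some arc $(v,w)$ has $w\notin X$. This proves the claim.

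We split until $v$ is isolated and then delete it. At the end we have a multigraph on $A$. Dividing its multiplicities by $N$ gives a point $y\in\mathcal Q(A)$. Its edges correspond to edge-disjoint trails of the original multigraph, so $y$ can be routed in $x$. The net out-degree of $R$ is still $N\mu$, and hence $d_y(R)\ge\mu$.

The last assertion follows because the vectors $y^A$ in $\mathcal D$ are chosen separately for each $A$. □

### 3.3 Exact evaluation over the full probability space

We group the realizations by the minimum cut that they select. Fix $\bar x\in\mathcal Q$ and a set $R$ with $|R|\ge2$. In this subsection, write $W=V\setminus R$ and $d=d_{\bar x}$. A *minimizer for* $B\subseteq W$ is a set $F$ that minimizes $d(F)$ subject to $B\subseteq F\subseteq W$. The first lemma is standard and uses only the submodularity of $d$.

**Lemma 6.** *Every $B\subseteq W$ has a minimizer $\mathrm{cl}(B)$ that contains all its minimizers. Call sets of the form $\mathrm{cl}(B)$ closed. Then:*

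*(i) if $B\subseteq B'$, then $\mathrm{cl}(B)\subseteq\mathrm{cl}(B')$;*

*(ii) if $F$ is closed and $F\subsetneq F'\subseteq W$, then $d(F)<d(F')$;*

*(iii) if $F$ is closed, then $\mathrm{cl}(B)\subseteq F$ if and only if $B\subseteq F$.*

*Proof.* Let $B\subseteq B'$ have minimizers $F$ and $F'$. Since $B\subseteq F\cap F'$, we have $d(F\cap F')\ge d(F)$. Submodularity gives $d(F\cup F')\le d(F')$, so $F\cup F'$ is a minimizer for $B'$. The case $B=B'$ shows that $\mathrm{cl}(B)$ exists, and the general case gives (i).

Part (ii) follows from the maximality of $\mathrm{cl}(B)$. It implies $\mathrm{cl}(F)=F$ for closed $F$, and then (iii) follows from (i). □

The subtour constraints force the number of closed sets to be small.

**Lemma 7.** *Every closed set equals $\mathrm{cl}(B)$ for some $B$ with $|B|\le2|R|-1$. In particular, three customers suffice when $|R|=2$.*

*Proof.* Let $F$ be closed, and let $B=\{b_1,\dots,b_r\}$ be inclusion-minimal with $\mathrm{cl}(B)=F$. We may assume $r\ge2$. Put $F_a=\mathrm{cl}(B\setminus\{b_a\})\subseteq F$. If $b_a\in F_a$, then Lemma 6(iii) gives $F_a=F$, contradicting minimality. Thus $b_a\notin F_a$, and Lemma 6(ii) gives $d(F_a)<d(F)$.

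For $u\in V$, let $P(u)=\{a:u\notin F_a\}$. Then $P(b_a)=\{a\}$, and $|P(u)|=r$ for $u\in R$. Define

$$Z_a=\{u:P(u)=\{a\}\}\quad(1\le a\le r),\qquad N_s=\{u:|P(u)|\le s\}\quad(2\le s\le r-1).$$

Each $Z_a$ contains $b_a$ and misses $R$, so $d(Z_a)\ge2$. Each $N_s$ satisfies $B\subseteq N_s\subseteq W$, so $d(N_s)\ge d(F)$. We claim that

$$\sum_{a=1}^r d(F_a)\ \ge\ \sum_{a=1}^r d(Z_a)+\sum_{s=2}^{r-1}d(N_s).\tag{7}$$

An edge $\{u,v\}$ is counted $|P(u)\triangle P(v)|$ times on the left. On the right there are three cases.

- If neither $P(u)$ nor $P(v)$ is a singleton, it is counted at most $\big||P(u)|-|P(v)|\big|$ times.
- If both are singletons, it is counted twice when they differ and not at all otherwise.
- If only one, say $P(u)$, is a singleton, it is counted once when $P(v)=\varnothing$, and $1+(|P(v)|-2)$ times when $|P(v)|\ge2$.

In each case the count is at most $|P(u)\triangle P(v)|$, which proves (7). It follows that $r\,d(F)>2r+(r-2)\,d(F)$. Hence $r<d(F)\le d(W)\le2|R|$. □

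By Lemma 6(iii), the event that a closure lies inside a closed set only requires certain customers to be absent. This lets us recover the distribution of the closure from the oracle.

**Proposition 8.** *Fix $k\ge2$. Given $\bar x\in\mathcal Q$ and a set $K$ of size $k$, one can compute an affine function $L$ with*

$$L(\bar x)=g_K(\bar x)\qquad\text{and}\qquad L\le g_K\ \text{ on }\mathbb R^E.$$

*This takes $O(n^{2k-1})$ maximum flow computations and oracle calls, and polynomially many further operations. Under Assumption 1, the encoding length of $L$ has a polynomial bound independent of $\bar x$, and the running time is polynomial for rational $\bar x$.*

*Proof.* Consider each $R\subseteq K$ with $|R|\ge2$ in turn. One maximum flow from $R$ to $B$ yields $\mathrm{cl}(B)$, as the set of vertices not reachable from $R$ in the residual graph. By Lemma 7, we can list all closed sets with $O(n^{2k-1})$ such computations.

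For a closed set $F$, put

$$w_{R,F}=\mathbb P\big(A\cap K=R,\ \mathrm{cl}(A\setminus K)=F\big),\qquad I_F=(K\setminus R)\cup(W\setminus F).$$

Fix distinct $i,j\in R$. Lemma 6(iii), followed by inclusion–exclusion, gives

$$\sum_{\substack{F'\subseteq F\\ F'\text{ closed}}}w_{R,F'}=\mathbb P(R\subseteq A,\ A\cap I_F=\varnothing)=\sum_{J\subseteq R\setminus\{i,j\}}(-1)^{|J|}q_{ij}(I_F\cup J).\tag{8}$$

This system is triangular with unit diagonal. We solve it in order of increasing $|F|$ and set

$$L(x)=\sum_R\sum_Fw_{R,F}\Big(|R|-\tfrac12d_x(F)\Big).$$

Thus $L$ arises from (4) by replacing each minimum over $F$ by its value at the set $\mathrm{cl}(A\setminus K)$. That set is feasible for every $x$ and optimal for $\bar x$. This proves the two properties of $L$.

Each $w_{R,F}$ lies in $[0,1]$ and is an integer combination of polynomially many oracle answers. Its denominator therefore divides the product of their denominators. The bounds on encoding length and running time follow. □

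### 3.4 The main representation theorem

Lemma 2 and Propositions 3, 5 and 8, applied with $K=\{i,j\}$, give our main result.

**Theorem 9.** *Let the distribution of $A$ be arbitrary. For every $x\in\mathcal T$,*

$$\phi(x)=\sum_{\{i,j\}\in E}c_{ij}\,g_{ij}(x),\qquad g_{ij}(x)=\mathbb E\Big[\mathbf 1_{\{i,j\in A\}}\Big(2-\tfrac12\mu_x\big(\{i,j\},A\setminus\{i,j\}\big)\Big)\Big].$$

*Each $g_{ij}$ is convex and piecewise affine. Moreover, for every $x\in\mathcal Q$:*

*(i) $g_{ij}(x)\ge h_{ij}(x)$;*

*(ii) $g_{ij}(x)=\min\{\theta_{ij}:(x,\theta)\in\mathcal D\}$;*

*(iii) $g_{ij}(x)$ and a subgradient at $x$ can be computed exactly with $O(n^3)$ maximum flows and $O(n^3)$ oracle calls. Under Assumption 1, this takes deterministic polynomial time for rational $x$.*

By (ii), the constraints $\theta_{ij}\ge g_{ij}(x)$ and $x\in\mathcal Q$ imply every inequality $\theta_{ij}\ge L(x)$ that is valid for $\mathcal D$. This statement concerns one edge at a time. Section 5 shows that the joint bound of $\mathcal D$ cannot in general be evaluated with polynomially many oracle calls by a deterministic algorithm.

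## 4 MILP formulations and their LP relaxations

### 4.1 Formulations with exact separation

For $k\ge2$, consider

$$\min\big\{c^\top\theta:\ x\in\mathcal T,\quad\theta(E(K))\ge g_K(x)\ \ \forall K\subseteq V,\ 2\le|K|\le k\big\}.\tag{MC$_k$}$$

Each constraint stands for finitely many linear inequalities. Let $z_k$ be the value of the LP relaxation, in which $\mathcal Q$ replaces $\mathcal T$. For $k=2$, Proposition 8 gives the following procedure.

**Algorithm 1: Separation for the edge $\{i,j\}$ at $(\bar x,\bar\theta)$, where $\bar x\in\mathcal Q$**

1. Put $W=V\setminus\{i,j\}$, and compute $\mathrm{cl}(B)$ for all $B\subseteq W$ with $|B|\le3$.
2. For the distinct sets $F$ obtained, in order of increasing size, set $w_F=q_{ij}(W\setminus F)-\sum_{F'\subsetneq F}w_{F'}$, where $F'$ ranges over these sets.
3. Return the inequality $\theta_{ij}\ge\sum_Fw_F\big(2-\frac12x(\delta(F))\big)$ if $(\bar x,\bar\theta)$ violates it.

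**Theorem 10.** *Formulation* (MC$_k$) *is exact for the PTSP. For fixed $k$ and under Assumption 1, its LP relaxation can be separated at every rational point, and solved, in deterministic polynomial time.*

*Proof.* Let $x\in\mathcal T$. By Lemma 2, the vector $\theta=\mathbb E[\Psi^A(x)]$ is feasible, and the constraints with $|K|=2$ make it the smallest feasible vector. Since $c\ge0$, the formulation is exact.

To separate $(\bar x,\bar\theta)$, first check nonnegativity and the degree equations, and test the subtour constraints by a global minimum cut. If $\bar x\in\mathcal Q$, apply Proposition 8 to each of the $O(n^k)$ sets $K$ and test $\bar\theta(E(K))\ge L(\bar x)$.

As $\bar x$ ranges over $\mathcal Q$, only finitely many functions $L$ arise, because $L$ depends on $\bar x$ only through the closure operators. The corresponding inequalities have polynomial encoding length and, together with $x\in\mathcal Q$, describe the relaxation. For a polyhedron with such a description, polynomial-time separation implies polynomial-time optimization (Grötschel et al. 1988). □

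Let $x^\circ$ be the average of all tours, so that

$$x^\circ_e=\frac2{n-1},\qquad d_{x^\circ}(F)=\frac{2|F|(n-|F|)}{n-1}.\tag{9}$$

This point shows that larger groups give new inequalities. Let $n\ge5$, let $A$ be a fixed set of four customers, and let $K$ consist of three of them. Then $g_K(x^\circ)=2$, while $\sum_{e\in E(K)}g_e(x^\circ)=6/(n-1)$.

### 4.2 Strength of the LP bound

The improvement in Proposition 3 persists after minimizing over $x$, and its ratio is unbounded.

**Theorem 11.** *Every instance satisfies $z_{\rm ETC}\le z_2\le z_3\le\dots\le z^*$. Let $n\ge5$ and $m=n-2$, and let $c\ge0$ be arbitrary.*

*(i) If $A$ is a uniformly random set of three customers, then $z_2=z^*$ and $z_{\rm ETC}\le\frac3m\,z^*$.*

*(ii) If the customers are present independently with probability $p=1-m^{-1/m}$, then $z_{\rm ETC}\le\frac5{\ln m}\,z_2$.*

*Proof.* The first assertion follows from Proposition 3 and Theorem 10.

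Both distributions are invariant under permutations of $V$. Fix $\{i,j\}$, and put $W=V\setminus\{i,j\}$ and $B=A\cap W$. Let

$$\pi_s=\mathbb P(|B|=s\mid i,j\in A),\qquad C=\sum_{\{u,v\}\in E}c_{uv}\,q_{uv}(\varnothing).$$

If $i,j\in A$ and $|B|=1$, then $\psi^A_{ij}=1$ throughout $\mathcal Q$. Hence $z_2\ge\pi_1C$.

Now evaluate (5) at $x^\circ$. By (9), $d_{x^\circ}(F)\ge d_{x^\circ}(W)$ whenever $2\le|F|\le n-2$. Thus a nonempty $B$ has $r(B)\le x^\circ_{ij}\le2/m$, unless $B$ is a singleton equal to $S$ or $T$, in which case $r(B)=1$. Since $m\ge3$, at most one of $S,T$ is a singleton. The exception therefore has conditional probability at most $1/m$.

Also $r(\varnothing)\le2$, and the same bounds hold for (2). Consequently,

$$z_{\rm ETC}\le(2\pi_0+3/m)\,C.$$

In (i), we have $\pi_0=0$, $\pi_1=1$ and $z^*=C$. In (ii), we have $\pi_0=1/m$ and

$$\pi_1=mp(1-p)^{m-1}=m^{1/m}-1\ge\frac{\ln m}m.$$

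Both claims follow. □

**Remark 12.** Wang et al. also add an aggregate lower bound, their inequality (28). Suppose that the customers occupy two locations, with at least three at each. That inequality then reduces to $c^\top\theta\ge\sum c_{ij}q_{ij}(\varnothing)x_{ij}$, which already follows from (2). So adding it does not remove the gaps in Theorem 11.

The bound $z_2$ can itself be far from $z^*$. For unit costs and a uniformly random set of four customers, $z^*=4$, while $x^\circ$ gives $z_2\le12/(n-1)$. For metric costs, a worst-case guarantee follows by adding some of the inequalities

$$\theta(\delta(U))\ge2\,\mathbb P(A\cap U\ne\varnothing,\ A\setminus U\ne\varnothing).\tag{10}$$

They hold for $\theta=\mathbb E[\Psi^A(x)]$ and every tour $x$. The proof of the guarantee is the tree-embedding argument of Schalekamp and Shmoys (2008), applied to an LP solution. It does not depend on the particular representation.

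**Proposition 13.** *Let $c$ be a metric and let Assumption 1 hold. One can find, in polynomial time, inequalities (10) whose addition to* (MC$_2$) *gives an LP bound of $\Omega(z^*/\log n)$.*

*Proof.* Distinguishing the first present customer on each side, the probability in (10) equals

$$\sum_{i\in U,\ j\notin U}q_{ij}\big(\{u\in U:u<i\}\cup\{u\notin U:u<j\}\big).$$

By Fakcharoenphol et al. (2004) and Charikar et al. (1998), one can compute in polynomial time a distribution on polynomially many weighted trees containing $V$, whose distances satisfy $c\le c^T$ and $\mathbb E_T[c^T]\le O(\log n)\,c$. For each edge $f$ of each tree, let $\ell_f$ be its length and $U_f$ the set of customers on one side. Add (10) for every $U_f$.

Let $x^T$ visit the customers in a depth-first order of $T$. Each $U_f$ is an interval of this cyclic order. The a posteriori tour therefore crosses $\delta(U_f)$ twice if $A$ meets both sides, and not at all otherwise. For every feasible $\theta$,

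$$z^*\le\phi(x^T)\le\sum_{f\in T}\ell_f\,\theta(\delta(U_f))=\sum_{e\in E}c^T_e\theta_e.$$

Since $\theta\ge0$, averaging over $T$ gives $z^*\le O(\log n)\,c^\top\theta$. □

## 5 Limits of tractable representations

The first result shows that the exponent in Proposition 8 must grow linearly with $k$.

**Theorem 14.** *Let $n=2m$ with $m\ge2k$ and $k\ge2$. There are a point $x\in\operatorname{conv}\mathcal T$ and a set $K$ of size $k$ with the following property. Any deterministic algorithm that computes $g_K(x)$ exactly for all distributions, accessing them only through the oracle, makes at least $\frac14\binom{m-k}{k-1}$ calls in the worst case.*

*Proof.* Choose $M\subset V$ with $|M|=m$. Let $x_e=2/m$ on $\delta(M)$ and $x_e=0$ elsewhere. This is the average of the tours of a complete bipartite graph. Take $K\subset M$, put $D=M\setminus K$, and consider distributions with $A=K\cup B$ and $B\subseteq D$.

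We have $\mu_x(K,B)=2\min\{k,|B|\}$. The cuts around $K$ and $B$ give the upper bound. For the lower bound, pair off $\min\{k,|B|\}$ vertices of $K$ with vertices of $B$, and send two units between each pair along its $m$ two-edge paths. Hence $\psi^A_K(x)=\max\{k-|B|,0\}$.

The functions $e_F(B)=\mathbf 1_{\{B\subseteq F\}}$, for $F\subseteq D$, form a basis of the functions on $2^D$. Write

$$\max\{k-|B|,0\}=\sum_F\alpha_Fe_F(B).$$

Downward induction on $|F|$ gives $\alpha_F=0$ for $|F|\ge k$ and $\alpha_F=1$ for $|F|=k-1$. By inclusion–exclusion on $i$ and $j$, each answer $q_{ij}(I)$ is the expectation of a combination of at most four basis functions.

Run the algorithm with $B$ uniform on $2^D$. If it makes fewer calls than claimed, some $e_F$ with $|F|=k-1$ occurs in none of its queries. Perturb the distribution by a small rational multiple of the dual basis vector of $e_F$. The total mass is unchanged, because $e_D=1$ and $F\ne D$. All oracle answers are unchanged as well, but $g_K(x)$ changes. This is a contradiction. □

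Take $m=3k$ and let $c$ be the indicator vector of $E(K)$. By Proposition 5, exact deterministic evaluation of $\min\{c^\top\theta:(x,\theta)\in\mathcal D\}$ at a given $x$ then needs $2^{\Omega(n)}$ oracle calls.

The largest convex representation of one ETC on $\operatorname{conv}\mathcal T$ is its convex envelope,

$$\operatorname{env}_{ij}(x)=\min\Big\{\sum_t\lambda_t\,\mathbb E[\Psi^A_{ij}(x^t)]:\ x=\sum_t\lambda_tx^t,\ x^t\in\mathcal T,\ \lambda\ge0,\ \sum_t\lambda_t=1\Big\}.$$

Unless P = NP, the next theorem rules out a polynomial-time approximation of it within any multiplicative factor.

**Theorem 15.** *Deciding whether $\operatorname{env}_{ij}(x)=0$ is NP-hard, even if $x$ is the midpoint of two given tours and $A$ is uniform on an explicit list of sets.*

*Proof.* We reduce from set splitting, which is NP-complete (Garey and Johnson 1979). Given a family $\mathcal C$ of nonempty subsets of $\{1,\dots,m\}$, it asks for a 2-coloring under which no member is monochromatic.

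Create customers $i,j$ and layers $\{a_t,b_t\}$ for $t=1,\dots,2m$. Let $A=\{i,j\}\cup\{a_{2s}:s\in C\}$, where $C$ is uniform on $\mathcal C$. Let $x$ equal 1 on the edges from $i$ to the first layer and from $j$ to the last layer. Let it equal $1/2$ on all edges between consecutive layers, and 0 elsewhere.

Choosing one vertex per layer gives an $i$–$j$ path. The unchosen vertices give a second path, and together the two form a tour. Reversing the choice in all odd layers gives another tour. These two tours use complementary matchings between consecutive layers, so their midpoint is $x$.

In any tour, $\Psi^A_{ij}=0$ exactly when $A\setminus\{i,j\}$ meets both $i$–$j$ paths. If a valid coloring exists, use it to decide which path contains each $a_{2s}$. Both tours above then have ETC zero, so $\operatorname{env}_{ij}(x)=0$. Otherwise every tour has ETC at least $1/|\mathcal C|$, and the envelope is at least this value. □

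## 6 Extension to asymmetric costs

Now let tours be directed, with nonnegative arc costs. Let $\vec{\mathcal Q}$ consist of the nonnegative arc vectors $x$ with in-degree and out-degree 1 at every vertex and with $x(\delta^-(F))\ge1$ for all $\varnothing\ne F\subsetneq V$. Here $\delta^-(F)$ is the set of arcs entering $F$.

For an arc $(i,j)$ and $F\subseteq W=V\setminus\{i,j\}$, let $\vec d_x(F)$ be the weight of the arcs entering $F$ after $j$ is deleted. Define

$$\vec g_{ij}(x)=\mathbb E\Big[\mathbf 1_{\{i,j\in A\}}\Big(1-\min_{A\cap W\subseteq F\subseteq W}\vec d_x(F)\Big)\Big].$$

**Theorem 16.** *For every distribution, $\vec g_{ij}$ is convex and piecewise affine, and it equals the ETC of the arc $(i,j)$ on directed tours. Under Assumption 1, its value and a subgradient can be computed in deterministic polynomial time at every rational $x\in\vec{\mathcal Q}$.*

*Proof.* Convexity and piecewise affinity follow as for (4). Let $x$ be a tour, let $i,j\in A$, and put $B=A\cap W$. Deleting $j$ leaves a directed path. The a posteriori tour uses $(i,j)$ exactly when no vertex of $B$ follows $i$ on this path.

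If no vertex of $B$ follows $i$, the set $F$ of vertices preceding $i$ contains $B$ and has $\vec d_x(F)=0$. Otherwise the path enters every feasible $F$, while $\vec d_x(W)\le1$, so the minimum is 1. This proves exactness.

For $x\in\vec{\mathcal Q}$, the function $\vec d_x$ is a directed cut function. It is submodular, so Lemma 6 applies. A closed set $F$ satisfies $\vec d_x(F)\le\vec d_x(W)\le1$. The arcs leaving $j$ have total weight 1, so $x(\delta^-(F))\le2$.

Give each undirected edge $\{u,v\}$ the weight $x_{uv}+x_{vu}$. The cut around $F$ then has value $2x(\delta^-(F))$, and the minimum cut has value 2. Thus every nonempty closed set is a side of a cut of value at most twice the minimum. There are polynomially many such cuts, and they can be listed in deterministic polynomial time (Beideman et al. 2023, Remark 1.1).

We test the empty set, and each listed side contained in $W$, for closedness by a maximum flow. Step 2 of Algorithm 1 then gives the probabilities $w_F$. As in Proposition 8, the function $x'\mapsto\sum_Fw_F(1-\vec d_{x'}(F))$ is an affine minorant of $\vec g_{ij}$ that is tight at $x$. □

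## 7 Conclusion and future work

For each edge and each point of the subtour polytope, $O(n^3)$ cuts serve as minimum cuts for all realizations, and the standard oracle determines their probabilities. This yields a convex representation of PTSP recourse that dominates the previous one, matches the deterministic equivalent $\mathcal D$ edge by edge, and admits exact separation at fractional points.

The practical value of the new inequalities remains to be tested. In particular, we do not know how many closed sets occur at typical LP solutions, or whether the maximum flows for different edges can share work. It is also open to us whether the epigraph of $g_{ij}$ over $\mathcal Q$ has an extended formulation of polynomial size when customers are independent.

## References

Bang-Jensen J, Gabow HN, Jordán T, Szigeti Z (1999) Edge-connectivity augmentation with partition constraints. *SIAM Journal on Discrete Mathematics* 12(2):160–207.

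Beideman C, Chandrasekaran K, Wang W (2023) Approximate minimum cuts and their enumeration. *Symposium on Simplicity in Algorithms*. arXiv:2211.16747.

Blauth J, Neuwohner M, Puhlmann L, Vygen J (2025) Improved guarantees for the a priori TSP. *Mathematics of Operations Research* 50(4):2909–2940.

Charikar M, Chekuri C, Goel A, Guha S, Plotkin S (1998) Approximating a finite metric by a small number of tree metrics. *39th IEEE Symposium on Foundations of Computer Science*, 379–388.

Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69(3):485–497.

Garey MR, Johnson DS (1979) *Computers and Intractability* (W. H. Freeman).

Goemans MX, Ramakrishnan VS (1995) Minimizing submodular functions over families of sets. *Combinatorica* 15:499–513.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

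Jaillet P (1988) A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Research* 36(6):929–936.

Kamidoi Y, Yoshida N, Nagamochi H (2007) A deterministic algorithm for finding all minimum k-way cuts. *SIAM Journal on Computing* 36(5):1329–1341.

Laporte G, Louveaux FV, Mercure H (1994) A priori optimization of the probabilistic traveling salesman problem. *Operations Research* 42(3):543–549.

Marx D (2006) Parameterized graph separation problems. *Theoretical Computer Science* 351(3):394–406.

Ota MJ, Fukasawa R (2025) On vehicle routing problems with stochastic demands: Generic disaggregated integer L-shaped formulations. arXiv:2510.04043.

Parada L, Legault R, Côté JF, Gendreau M (2022) The disaggregated integer L-shaped method for the stochastic vehicle routing problem. arXiv:2212.06962.

Provan JS, Ball MO (1984) Computing network reliability in time polynomial in the number of cuts. *Operations Research* 32(3):516–526.

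Schalekamp F, Shmoys DB (2008) Algorithms for the universal and a priori TSP. *Operations Research Letters* 36(1):1–3.

Shmoys D, Talwar K (2008) A constant approximation algorithm for the a priori traveling salesman problem. *Integer Programming and Combinatorial Optimization*, LNCS 5035, 331–343.

Wang YR, Chen WK, Ljubić I. An exact algorithm for the probabilistic TSP via a new tractable convex representation of recourse. Preprint.

Wissink P (2023) The traveling salesman problem with stochastic and correlated customers. *Transportation Science* 57(5):1321–1339.
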